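# Non-local Convergence of Three-Layer and Balanced Deep Linear Networks with Multiple Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow for real linear networks with several outputs. From depth three on, the loss has saddle points without negative curvature, which the usual saddle-avoidance theorems do not cover. We analyze these saddles under a nondegeneracy condition on the loss. The condition holds for least squares with nonsingular input covariance and a full-rank solution. For such problems, three-layer networks of any widths converge to a global minimum from almost every initialization. This settles the depth-three case of a conjecture of Chitour, Liao and Couillet. At every depth $N\ge3$, the same holds from almost every balanced initialization of maximal rank, except for a determinant obstruction in the square case, which we characterize. For multi-class cross-entropy on spherically symmetric zero-margin data, almost every linear teacher, and no bottleneck layer, we obtain global directional convergence in both regimes, with loss $\Theta(t^{-N/(N+2)})$. Unbalanced networks of depth at least four remain open.

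## 1 Introduction

**Non-local analysis.** Most convergence guarantees for deep linear networks restrict where training starts. They ask for a small initial loss [4], very wide layers [9, 11], or a classifier that is already better than chance [12]. A *non-local* guarantee should cover almost every starting point, however far the weights then travel.

**Rank one.** Eftekhari [10] gave such a guarantee for the square loss with whitened data, balanced initialization and a layer of width one. Lin, Sun and Zhang [16] did so for binary cross-entropy on spherically symmetric data, again with balanced initialization. In both works the end-to-end matrix has rank one, so the only lower rank to which it can collapse is zero.

**Multiple outputs.** With several outputs, the end-to-end matrix can approach a best approximation of any intermediate rank. At depth at least three, the corresponding saddles can have a positive semidefinite Hessian [13, 2]. Chitour, Liao and Couillet [8] conjectured that least-squares gradient flow still reaches a global minimum for almost all data and initializations, and proved this for two layers. Bah et al. [7] showed at every depth that the limit is almost surely optimal among matrices of *some* rank, and conjectured that this rank is maximal. The missing step is to exclude the flat saddles of intermediate rank.

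### 1.1 Our Contributions

Our results hold under a nondegeneracy condition on the loss (Assumption 1). It covers least squares with nonsingular input covariance and a full-rank solution, hence almost every dataset with at least as many samples as input dimensions.

- **Three layers.** For any widths and almost every initialization, the flow does not converge to an end-to-end matrix of non-maximal rank. For least squares as above, it converges to a global minimum (Theorem 1).

- **Any depth, balanced initialization.** For $N\ge3$,, the rank of the end-to-end matrix survives in the limit from almost every balanced initialization, unless that matrix is square and invertible (Theorem 2). In that case the rank drops by at most one. For least squares, one determinant sign decides whether it drops (Corollary 1).

- **Multi-class directional convergence.** Take spherically symmetric inputs satisfying a moment condition, no more classes than input dimensions, and hidden layers at least as wide as the output. For almost every linear teacher and almost every initialization in either regime, the network converges in direction to the teacher. We determine the exact asymptotic orders of its loss and norm (Theorem 3).

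The proofs rest on one mechanism. Near the relevant saddles, a change of coordinates makes the loss *exactly* a sum of squares plus a multilinear form of degree $N$. A trajectory that converges to such a saddle has a limit after magnification by $t^{1/(N-2)}$. The multilinear form has no curvature within a single layer, so nothing there offsets the magnification, and the limit is unstable.

### 1.2 Additional Related Work

**Landscape and dynamics.** Kawaguchi [13] exhibited non-strict saddles, and Achour et al. [2] classified them. Strict saddles are avoided by the center-stable manifold theorem [15, 22]. The conservation laws we use are from [5], and the lower bound on singular values in Lemma 5 is in the spirit of [6]. Razin and Cohen [21] used the invariance of the determinant sign. What is new in Corollary 1 is that this sign is almost surely the only obstruction.

**Quantitative results.** Luo et al. [18] obtain a polynomial-time guarantee for four-layer factorization, with a balancing regularizer and conditions on the target and the random initialization. Zhang and Peyré [23] study exponential convergence for two layers. We do not bound the time spent near saddles. For classification, the late-phase theory of [19] needs a positive margin. Kühn et al. [14] derive a one-third power law for online softmax classification from the boundary layer. Our late-phase estimates use that layer too.

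**Techniques.** The block elimination in Lemma 1 resembles that of [3]. Length bounds come from Łojasiewicz's inequality [17, 1]. Magnifying a trajectory at its limit is classical in work on the gradient conjecture [20].

## 2 Preliminaries

The parameters are $\mathbf w=(W_1,\dots,W_N)$ with $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $d_0=d$ and $d_N=K$. Put $W_{i:j}=W_i\cdots W_j$ and $W=W_{N:1}$. For a $C^\infty$ function $\ell$ that is bounded below, we consider

$$L(\mathbf w)=\ell(W),\qquad \dot{\mathbf w}=-\nabla L(\mathbf w).\tag{1}$$

Solutions exist for all $t\ge0$ because $\int\|\dot{\mathbf w}\|^2dt<\infty$. Transposing the network if necessary, we take $K\le d$.

The matrices $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ are conserved [5]. We call $\mathbf w$ **balanced** if they all vanish. In that case all layers have the same rank, and $W^\top W=(W_1^\top W_1)^N$.

**Notation.** Norms are Euclidean or Frobenius, $\sigma_i$ is the $i$-th largest singular value, and $\nu=1/(N-2)$. The manifold of $K\times d$ matrices of rank $r$ is $\mathcal M_r$. Its normal space at $W$ is $\{G:W^\top G=0,\ GW^\top=0\}$, whose elements have rank at most $K-r$. On a manifold, "almost every" refers to its volume measure. A critical point is a *strict saddle* if its Hessian has a negative eigenvalue. Positive constants $c,C$ may change from line to line.

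We use three standard facts.

**(F1)** Near any point $p$, a polynomial $P$ satisfies $\|\nabla P\|\ge c|P-P(p)|^\beta$ for some $\beta\in[1/2,1)$. Consequently, suppose a curve $x(t)$ has cluster point $p$, that $P(x(t))$ is nonincreasing, and that $\frac{d}{dt}P\le-c(\|\nabla P\|^2+\|\dot x\|^2)$ near $p$. Then $x(t)\to p$ [17, 1]. It suffices that $P$ be polynomial in some smooth chart at $p$.

**(F2)** Through each critical point of $L$ passes a $C^1$ center-stable manifold. It is tangent there to the span of the Hessian eigenvectors with nonnegative eigenvalues. It contains every point whose forward trajectory stays in a certain neighborhood of the critical point [22, Theorem III.7].

**(F3)** A Borel set is null if, for some smooth vector field that does not vanish on it, its intersections with flow lines consist of isolated points. This follows from flow-box coordinates and Fubini's theorem.

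### 2.1 Assumption on the loss

**Assumption 1** *For every $0\le r\le K$ and every critical point $W$ of $\ell|_{\mathcal M_r}$:*

*(i) $W$ lies on a manifold of critical points of $\ell|_{\mathcal M_r}$, possibly a single point, whose tangent space at $W$ is the kernel of the Hessian;*

*(ii) $\nabla\ell(W)$ has rank $K-r$.*

**Proposition 1** *(i) Assumption 1 holds for least squares,*

$$\ell(W)=\tfrac12\|(W-W_{\rm opt})\Sigma^{1/2}\|^2+\text{const},\qquad \Sigma\succ0,\quad W_{\rm opt}\text{ of full rank},\tag{2}$$

*and for its transpose. Each local minimizer of (2) on $\mathcal M_r$ is optimal among matrices of rank at most $r$.*

*(ii) For any smooth $\ell_0$, Assumption 1 holds for $\ell_0(W)-\langle M,W\rangle$ for almost every $M$.*

Part (i) allows repeated singular values. The proof is in Appendix A.1.

## 3 Warm-up: Three-Layer Networks

Omitted proofs for this section are in Appendix A.

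### 3.1 Convergence from almost every initialization

**Theorem 1** *Let $N=3$ and $k=\min_jd_j$, and let Assumption 1 hold. For almost every $\mathbf w(0)$, either $\|W(t)\|\to\infty$, or $W(t)$ converges to a local minimizer of $\ell$ on $\mathcal M_k$. For least squares (2), $\mathbf w(t)$ converges to a global minimizer of $L$ for almost every $\mathbf w(0)$.*

**Remark 1** *If $\ell$ is convex and coercive and all hidden widths are at least $K$, the limit is again a global minimizer, because $\mathcal M_K$ is open.*

### 3.2 Basic properties for the proof of Theorem 1

The following lemmas hold at every depth $N\ge3$.

**Lemma 1 (Normal form)** *Under Assumption 1, let $\mathbf w^\circ$ be a critical point of $L$ whose product $W^\circ$ has rank $r$. There is a smooth chart $(b,u,Z',\hat Z_1,Z_2,\dots,Z_N)$ around $\mathbf w^\circ$, with $u(\mathbf w^\circ)=0$, in which*

$$L=L(\mathbf w^\circ)+\tfrac12u^\top Ju+\operatorname{tr}(Z_N\cdots Z_2\hat Z_1).\tag{3}$$

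*Here $J$ is diagonal with entries $\pm1$. The blocks $\hat Z_1$, $Z'$ and $Z_j$ have sizes $(d_1-r)\times(K-r)$, $(d_1-r)\times(d-K)$ and $(d_j-r)\times(d_{j-1}-r)$. Moreover:*

*(i) $u$ depends only on $W$, and $J=I$ exactly when $W^\circ$ is a local minimizer of $\ell|_{\mathcal M_r}$;*

*(ii) all the blocks $Z',\hat Z_1,Z_2,\dots,Z_N$ vanish exactly when every layer has rank $r$;*

*(iii) $Z_2,\dots,Z_N$ do not depend on $W_1$.*

**Lemma 2** *Along each trajectory, $c\|\mathbf w\|^N\le\|W\|\le C\|\mathbf w\|^N$ whenever $\|\mathbf w\|$ is large. Under Assumption 1, either $\|W(t)\|\to\infty$ or $\mathbf w(t)$ converges to a critical point.*

The chart in Lemma 1 distorts the metric. We therefore study, near the origin, the model flow

$$\dot\xi=-\Gamma(\xi)\nabla F(\xi),\qquad \xi=(a,u,z),\qquad F=\tfrac12\|u\|^2+f(z).\tag{4}$$

Here $\Gamma$ is any smooth field of positive definite matrices, and $f$ is a homogeneous polynomial of degree $N$. To remove the first-order effect of $u$ on the other variables, set

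$$\alpha=a-\Gamma_{au}\Gamma_{uu}^{-1}u,\qquad \zeta=z-\Gamma_{zu}\Gamma_{uu}^{-1}u .$$

After shrinking the neighborhood, $(\alpha,u,\zeta)$ is also a chart.

**Lemma 3 (Self-similar approach)** *If a solution of (4) converges to a point $(a^*,0,0)$, then $u(t)=O(t^{-1-\nu})$ and $t^\nu\zeta(t)$ converges. In addition, either $z(t)$ decays exponentially or $f(z(t))>0$ for all large $t$.*

For a pair $(a^*,s^*)$ and $\varepsilon>0$, define the tube

$$\mathcal T_t=\{\|\alpha-a^*\|\le\varepsilon,\ \ \|u\|\le t^{-1-\nu/2},\ \ \|t^\nu\zeta-s^*\|\le\varepsilon\}.$$

Let $\mathcal S(t_0)$ be the closed set of states at time $t_0$ of solutions that lie in $\mathcal T_t$ for all $t\ge t_0$.

**Lemma 4 (Instability)** *Suppose a subspace $\mathcal E\ne\{0\}$ satisfies $e^\top\nabla^2f(z)e=0$ for all $z$ and all $e\in\mathcal E$. For every $(a^*,s^*)$ there are $\varepsilon,\kappa,T>0$ with the following property for all $t_0\ge T$. If a $C^1$ curve meets $\mathcal S(t_0)$ at a point where its tangent $(\delta\alpha,\delta u,\delta\zeta)$ satisfies*

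$$\delta\zeta\neq0,\quad \operatorname{dist}(\delta\zeta,\mathcal E)\le\kappa\|\delta\zeta\|,\quad \|\delta u\|\le\kappa\|\delta\zeta\|,\quad \|\delta\alpha\|\le\kappa t_0^\nu\|\delta\zeta\|,\tag{5}$$

*then this intersection is isolated along the curve.*

Countably many of the open $\varepsilon$-boxes from Lemma 4 cover all pairs $(a^*,s^*)$. By Lemma 3 we obtain the following statement.

**Covering property.** *There are countably many tubes such that every solution converging to $\{u=0,z=0\}$ satisfies, for one of them, $\xi(t_0)\in\mathcal S(t_0)$ for all large integers $t_0$.*

### 3.3 Proof of Theorem 1

Proof: By Lemma 2 we need only consider convergent trajectories. Time-$t$ maps of the flow are diffeomorphisms onto their images, so preimages of null sets are null. By (F2) and a countable covering, almost no trajectory converges to a strict saddle.

Let $\mathbf w^\circ$ be a critical point with positive semidefinite Hessian, and let $r=\operatorname{rank}W^\circ$. Then $J=I$ in (3). If $r=k$, Lemma 1(i) gives the conclusion.

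Suppose $r<k$. Put $z=(\hat Z_1,Z_2,Z_3)$, $a=(b,Z')$ and $f=\operatorname{tr}(Z_3Z_2\hat Z_1)$. All three blocks of $z$ are nonempty. The matrix $\nabla^2f(z)$ has zero diagonal, so it is positive semidefinite only if it vanishes. Every entry of $z$ is a second partial derivative of $f$, so this forces $z=0$. Hence $\mathbf w^\circ$, and every other critical point in the chart with positive semidefinite Hessian, lies in $\{u=0,z=0\}$.

Let $\mathcal E$ be the $\hat Z_1$ block, in which $f$ is linear. A constant vector field $(\delta\alpha,\delta u,\delta\zeta)=(0,0,e)$ with $0\ne e\in\mathcal E$ satisfies (5). By Lemma 4 and (F3), $\mathcal S(t_0)$ is null for $t_0\ge T$. The covering property shows that almost no trajectory converges to $\{u=0,z=0\}$. Countably many charts cover all the points $\mathbf w^\circ$ in question, which proves the first claim.

For least squares, $W(t)$ is bounded, and Proposition 1(i) gives the second claim. $\square$

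## 4 Deep Linear Networks

### 4.1 Main results for balanced networks

Balanced initializations form a null set in parameter space. They need a separate argument, even when $N=3$.

**Theorem 2** *Let $N\ge3$ and $1\le k\le\min_jd_j$, and let Assumption 1 hold. For almost every $W(0)\in\mathcal M_k$ and every balanced factorization $\mathbf w(0)$ of it, one of the following occurs:*

*(i) $\|W(t)\|\to\infty$;*

*(ii) $W(t)$ converges to a local minimizer of $\ell$ on $\mathcal M_k$;*

*(iii) $k=K=d$, and $W(t)$ converges to a local minimizer of $\ell$ on $\mathcal M_{d-1}$.*

**Corollary 1** *For least squares (2), $N\ge3$ and balanced initialization, the following holds for almost every $W(0)\in\mathcal M_k$.*

*(i) Unless $k=K=d$, $W(t)$ converges to a minimizer of $\ell$ among matrices of rank at most $k$.*

*(ii) Let $k=K=d$. If $\det W(0)\det W_{\rm opt}>0$, then $W(t)\to W_{\rm opt}$. Otherwise $W(t)$ converges to a minimizer among matrices of rank at most $d-1$.*

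**Comparison.** For $k=1$ and whitened data, part (i) is due to [10]. Here the rank and the covariance are general, and the deficiency margin of [4] is not needed. We do require $W_{\rm opt}$ to have full rank.

### 4.2 A technical lemma for balanced networks

Let $\mathcal V_k$ be the set of balanced parameters whose product has rank $k$. The next lemma and Corollary 1 are proved in Appendix B.

**Lemma 5** *The set $\mathcal V_k$ is a smooth manifold, locally the product of $\mathcal M_k$ and a compact manifold. Two of its points with the same product differ by orthogonal changes of the hidden bases. For every smooth $\ell$, the flow (1) preserves $\mathcal V_k$. Along a bounded trajectory in $\mathcal V_k$, $\sigma_k(W_1(t))\ge c(1+t)^{-\nu}$.*

### 4.3 Proof of Theorem 2

Proof: By Lemma 5, $W(t)$ depends only on $W(0)$, and it suffices to show that the exceptional initializations are null in $\mathcal V_k$. By Lemma 2 we consider only convergent trajectories.

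A limit $\mathbf w^\circ$ is balanced, so all its layers have the same rank $r\le k$. We treat each $r$ separately and use countably many charts. In (3), take $a=b$ and $z=(Z',\hat Z_1,Z_2,\dots,Z_N)$. By Lemma 1(ii), every balanced critical point of rank $r$ in the chart has $u=0$ and $z=0$.

**Step 1: $J\ne I$.** Let $\pi(\mathbf w)=W$. The range of $D\pi D\pi^\top$ at $\mathbf w^\circ$ equals that of $D\pi$, which contains the tangent space of $\mathcal M_r$. Choose $E$ so that $D\pi D\pi^\top E$ is a direction of negative curvature for $\ell|_{\mathcal M_r}$.

The vector field $\nabla_{\mathbf w}\langle E,W\rangle$ is tangent to $\mathcal V_k$, by Lemma 5 applied to a linear loss. Its value $e$ at $\mathbf w^\circ$ satisfies $e^\top\nabla^2L\,e<0$, since the trace in (3) has zero Hessian at $z=0$. So near $\mathbf w^\circ$ this field is nowhere tangent to the center-stable manifold. By (F3), that manifold locally meets $\mathcal V_k$ in a null set. By (F2), almost no trajectory converges to a point with $J\ne I$.

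It remains to exclude $J=I$ with $r<k$ and $d-r\ge2$. Indeed, $r=k$ gives (ii), and $r<k$ with $d-r=1$ gives (iii).

**Step 2: rotating the small singular directions.** Near $\mathbf w^\circ$, let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the top $r$ right and left singular vectors of $W_1$. Both are smooth functions of $W_1$. For a skew-symmetric matrix $\Omega$, consider the vector field

$$\delta W_1=W_1\Pi\Omega\Pi,\qquad \delta W_j=0\quad(j\ge2).\tag{6}$$

It preserves $W_1W_1^\top$, so it is tangent to $\mathcal V_k$.

On $\mathcal V_k$ we have $\sigma:=\sigma_{r+1}(W_1)>0$. Since $\operatorname{rank}\Pi\ge2$, the $(r+1)$-st right singular vector can be rotated inside the range of $\Pi$. Hence at each point some $\Omega$ from a fixed finite basis of skew-symmetric matrices gives $c\sigma\le\|\delta W_1\|\le C\sigma$. Balancedness gives $\delta W=W\Pi\Omega\Pi=O(\sigma^N)$.

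Let $\mathcal E$ be the $(\hat Z_1,Z')$ block. By Lemma 1(i) and (iii), $\delta u=O(\sigma^N)$ and $\delta z\in\mathcal E$. The construction in Appendix A.2 gives

$$(\hat Z_1,Z')=H_1W_1B_0R,$$

where $B_0$ and the invertible matrix $R$ are smooth functions of $W$. The matrix $H_1$ is constant with kernel $\operatorname{range}W_1^\circ$, and $\operatorname{range}B_0=\ker W^\circ$ at $\mathbf w^\circ$.

At $\mathbf w^\circ$, the map $D\mapsto H_1DB_0R$ is therefore injective on matrices with $D=\Pi'D\Pi$. By continuity it is uniformly injective on such matrices in a small chart. The matrix $\delta W_1$ has this form, so $\|\delta z\|\ge c\sigma-O(\sigma^N)$. Also

$$\delta\zeta=\delta z+O(\sigma^N+\|u\|\sigma),\qquad \delta\alpha=O(\sigma).$$

**Step 3: conclusion.** On $\mathcal T_{t_0}$, both $\sigma$ and $\|u\|$ tend to zero uniformly as $t_0\to\infty$. For large $t_0$, at each point of $\mathcal S(t_0)\cap\mathcal V_k$, one of the finitely many fields (6) thus satisfies (5). By Lemma 4 and (F3), this set is null in $\mathcal V_k$. The covering property finishes the proof. $\square$

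## 5 Multi-class Classification under Spherically Symmetric Data

Fix affinely independent vectors $c_0,\dots,c_K\in\mathbb R^K$. The logit of class $i$ is $c_i^\top W\mathbf x$. A teacher $V\in\mathcal M_K$ assigns the label $y=\arg\max_ic_i^\top V\mathbf x$, and

$$\ell(W)=\mathbb E\Big[\ln\sum_{i=0}^Ke^{c_i^\top W\mathbf x}-c_y^\top W\mathbf x\Big].\tag{7}$$

This covers softmax with a reference class and softmax with centered logits. The choice $K=1$, $c_0=0$, $c_1=1$ is the model of [16].

**Assumption 2** *The law of $\mathbf x$ is rotation invariant, and $\mathbb E\|\mathbf x\|^p<\infty$ for all $p\ge-1$. Moreover $K<d$, and every hidden width is at least $K$.*

Gaussian inputs and uniform inputs on a sphere qualify. The margin is zero in every case.

**Theorem 3** *Under Assumption 2, the following holds for almost every teacher $V$. Take either $N=3$ and almost any initialization, or $N\ge3$ and a balanced initialization with almost any $W(0)\in\mathbb R^{K\times d}$. Then, as $t\to\infty$,*

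$$\ell(W(t))=\Theta\big(t^{-\frac N{N+2}}\big),\qquad \|W(t)\|=\Theta\big(t^{\frac N{N+2}}\big),\qquad \Big\|\frac{W(t)}{\|W(t)\|}-\frac V{\|V\|}\Big\|=O\big(t^{-\frac N{N+2}}\big).$$

*In the balanced case, the projector $P$ onto $\ker V$ also satisfies $\|W(t)P\|\le\exp(-ct^{2N/(N+2)})$ for large $t$. The constants depend on the problem and on the initialization.*

The proof is in Appendix C. Zero margin helps here. The loss grows linearly along every ray except the teacher's, so a trajectory can go to infinity in only one direction.

**Comparison.** For two classes, Lin et al. [16] give bounds valid at all times by integrating an equation for one angle. Our bounds are asymptotic, but they cover more classes, where saddles of intermediate rank appear. Two of their observations carry over. A matrix version of their gradient identity (their Lemma 2) gives Assumption 1(ii). Their sign inequality (their Proposition 2) leads to Assumption 1(i) for almost every teacher.

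## 6 Conclusion

For nondegenerate losses, we have shown that three-layer linear networks almost surely avoid flat saddles. Balanced networks of any depth $N\ge3$ do so too, apart from the determinant obstruction. This yields global convergence for full-rank least squares, and directional convergence for zero-margin multi-class data with a generic teacher.

We have not proved the conjecture of [8] for unbalanced networks with $N\ge4$. Lemma 1 still applies there, but a flat saddle may have nonzero blocks $Z_j$. The local model then mixes several degrees, and Lemma 3 does not cover it. Rank-deficient least-squares solutions are also outside our results.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[2] E. M. Achour, F. Malgouyres, S. Gerchinovitz. The loss landscape of deep linear neural networks: a second-order analysis. *JMLR*, 2024.

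[3] M. Aoyagi, S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 2005.

[4] S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. *ICLR*, 2019.

[5] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.

[6] S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. *NeurIPS*, 2019.

[7] B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 2022.

[8] Y. Chitour, Z. Liao, R. Couillet. A geometric approach of gradient descent algorithms in linear neural networks. *Math. Control Relat. Fields*, 2023.

[9] S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.

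[10] A. Eftekhari. Training linear neural networks: non-local convergence and complexity results. *ICML*, 2020.

[11] W. Hu, L. Xiao, J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. *ICLR*, 2020.

[12] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.

[13] K. Kawaguchi. Deep learning without poor local minima. *NeurIPS*, 2016.

[14] M. Kühn, Y. Thelge, B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.

[15] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[16] D. Lin, R. Sun, Z. Zhang. Faster directional convergence of linear neural networks under spherically symmetric data. *NeurIPS*, 2021.

[17] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

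[18] M. Luo, W. Xu, X. Gao, M. Fazel, S. Du. Global convergence of four-layer matrix factorization under random initialization. Preprint, 2025.

[19] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

[20] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 2000.

[21] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

[22] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[23] S. Y. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

# A Missing Proofs in Sections 2 and 3

## A.1 Proof of Proposition 1

Proof: (i) All the claims are invariant under invertible left and right multiplication. So we may take $\ell=\frac12\|W-T\|^2$ with $T$ of rank $K$.

At a critical point on $\mathcal M_r$, the matrix $T-W$ is normal to $\mathcal M_r$. Hence $W$ keeps the terms indexed by some set $I$ in a singular value decomposition of $T$, and $\nabla\ell=W-T$ has rank $K-r$.

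In singular bases, nearby matrices of rank $r$ are $\begin{pmatrix}D+A&B\\ C&C(D+A)^{-1}B\end{pmatrix}$ with $D=\operatorname{diag}(\sigma_i)_{i\in I}$. The quadratic part of $\ell$ is

$$\tfrac12(\|A\|^2+\|B\|^2+\|C\|^2)-\sum_{i\in I,\ j\notin I,\ j\le K}\frac{\sigma_j}{\sigma_i}B_{ij}C_{ji}.$$

Its Hessian has eigenvalues $1$ and $1\pm\sigma_j/\sigma_i$. The kernel is spanned by the directions $B_{ij}=C_{ji}$ with $\sigma_i=\sigma_j$. This is the tangent space of the orbit of $W$ under the pairs of rotations that fix $T$, and that orbit consists of critical points. A local minimizer must keep the $r$ largest singular values, so it is optimal by the Eckart–Young theorem.

(ii) The normal bundle of $\mathcal M_r$ has dimension $Kd$. Consider the map $(W,G)\mapsto\nabla\ell_0(W)-G$ on it. The preimages of $M$ are the critical points of the tilted loss on $\mathcal M_r$, paired with their gradients. By Sard's theorem almost every $M$ is a regular value, which makes these critical points nondegenerate. The pairs with $\operatorname{rank}G<K-r$ form finitely many manifolds of smaller dimension, so their image is null. $\square$

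## A.2 Proof of Lemma 1

Proof: **Step 1: block coordinates.** Use singular bases of $W^\circ$ for the input and the output. Write

$$W=\begin{pmatrix}X_1&X_2\\X_3&X_4\end{pmatrix},\qquad X=(X_1,X_2,X_3),\qquad Y=X_4-X_3X_1^{-1}X_2,$$

where $X_1$ is $r\times r$. Then $(X,Y)$ is a chart near $W^\circ$ in which $\mathcal M_r=\{Y=0\}$.

Let $Q_j$ be the first $r$ rows of $W_{N:j+1}$, and let $P_j$ be the first $r$ columns of $W_{j:1}$. Empty products are identities. Since $Q_jP_j=X_1$ is invertible, $\mathbb R^{d_j}=\operatorname{range}P_j\oplus\ker Q_j$, and the layers respect these splittings. Choose fixed hidden bases, not necessarily orthogonal, adapted to the splittings at $\mathbf w^\circ$, so that

$$W_1^\circ=\operatorname{diag}(X_1^\circ,Z_1^\circ),\qquad W_j^\circ=\operatorname{diag}(I,Z_j^\circ)\quad(j\ge2).$$

Let $H_j$ extract the last $d_j-r$ coordinates. For $\mathbf w$ near $\mathbf w^\circ$, let $B_j$ be the basis matrix of $\ker Q_j$ with $H_jB_j=I$. Define $Z_j=H_jW_jB_{j-1}$. Then $W_jB_{j-1}=B_jZ_j$, and therefore

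$$Y=Z_N\cdots Z_1,\qquad \operatorname{rank}W_j=r+\operatorname{rank}Z_j.\tag{8}$$

For $j\ge2$, $Z_j$ does not involve $W_1$. This proves (iii).

The map $\mathbf w\mapsto(X,Z_1,\dots,Z_N)$ is a submersion at $\mathbf w^\circ$, because it has the smooth right inverse

$$W_1=\begin{pmatrix}X_1&X_2\\0&Z_1\end{pmatrix},\qquad W_j=\begin{pmatrix}I&0\\0&Z_j\end{pmatrix}\ \ (1<j<N),\qquad W_N=\begin{pmatrix}I&0\\X_3X_1^{-1}&Z_N\end{pmatrix}.$$

Complete it to a chart. Varying $X$ alone shows that $W^\circ$ is critical for $\ell|_{\mathcal M_r}$.

**Step 2: splitting the loss.** By Assumption 1(i), we can replace $X$ by coordinates $(x_1,x_2)$ centered at $W^\circ$, such that the critical manifold is $\{x_1=0\}$ and the Hessian in $x_1$ is nondegenerate. The Morse lemma with parameters $(x_2,Y)$ replaces $x_1$ by a coordinate $u=u(W)$ with

$$\ell=\ell(W^\circ)+\tfrac12u^\top Ju+\varphi(x_2,Y),\qquad \varphi(x_2,0)=0.$$

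This proves (i). Write $\varphi=\langle\tilde G(x_2,Y),Y\rangle$ with $\tilde G=\int_0^1\nabla_Y\varphi(x_2,sY)\,ds$. At the base point, $\tilde G$ is the lower right block of $\nabla\ell(W^\circ)$, and the other blocks of that gradient vanish. By Assumption 1(ii), $\tilde G$ has full row rank $K-r$.

**Step 3: absorbing $\tilde G$.** Append constant columns to $\tilde G^\top$ to obtain an invertible matrix $R(x_2,Y)$. Set $(\hat Z_1,Z')=Z_1R$. Then $\varphi=\operatorname{tr}(Z_N\cdots Z_2\hat Z_1)$.

We check that this is a change of coordinates. Put $A=Z_N^\circ\cdots Z_2^\circ$. At the base point, the derivative in $Z_1$ is

$$D\mapsto(D+\mathcal ND)R,\qquad \mathcal ND=Z_1^\circ\,\partial_YR[AD]\,R^{-1}.$$

Since $AZ_1^\circ=0$, we have $\mathcal N^2=0$, so the derivative is invertible. Let $b$ collect the remaining coordinates. This gives (3), and (ii) follows from (8). $\square$

## A.3 Proof of Lemma 2

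Proof: The upper bound is immediate. If the lower bound failed, there would be times with $\|\mathbf w\|\to\infty$ and $\|W\|/\|\mathbf w\|^N\to0$. By the conservation laws, a subsequential limit of $\mathbf w/\|\mathbf w\|$ would be balanced and nonzero, with zero product. This contradicts $W^\top W=(W_1^\top W_1)^N$.

If $\|W(t)\|\not\to\infty$, then $\mathbf w(t)$ has a cluster point, which is critical by LaSalle's principle. By Lemma 1, $L$ is polynomial in a chart there. Now (F1) gives convergence. $\square$

## A.4 Proof of Lemma 3

Proof: Differentiating $\alpha$ and $\zeta$ gives

$$\dot u=-\Gamma_{uu}u-\Gamma_{uz}\nabla f(z),\qquad \dot\zeta=-A\nabla f(z)+R_1,\qquad \dot\alpha=-A'\nabla f(z)+R_2.\tag{9}$$

Here $A=\Gamma_{zz}-\Gamma_{zu}\Gamma_{uu}^{-1}\Gamma_{uz}\succ0$, and $A'$ is smooth. Each $R_i$ is bilinear in $u$ and $(u,\nabla f(z))$, with smooth coefficients. Derivatives of norms below are one-sided where necessary.

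**Step 1: control of $u$.** For some $\lambda>0$ and all large $t$,

$$\tfrac{d}{dt}\|u\|\le-2\lambda\|u\|+C\|\zeta\|^{N-1},\qquad \|\dot\zeta\|\le C(\|\zeta\|^{N-1}+\|u\|^2).$$

If $\|\zeta\|\le\|u\|$ for all large $t$, then $u$, $\zeta$ and $z$ decay exponentially, and the lemma holds.

Otherwise $\|u\|<\|\zeta\|$ at arbitrarily late times. While this inequality holds, $\|\dot\zeta\|\le C\|\zeta\|^2$, so $\zeta$ cannot vanish. At $\|u\|=\|\zeta\|$, the norm of $u$ decreases faster than that of $\zeta$. So the inequality persists.

The ratio $q=\|u\|/\|\zeta\|^{N-1}$ then satisfies $\dot q\le-\lambda q+C$. Hence

$$\|u\|+\|z-\zeta\|=O(\|z\|^{N-1}).\tag{10}$$

**Step 2: the decay rate.** Let $E(t)=F(\xi(t))$, which decreases strictly to zero. By Euler's identity, $f$ vanishes at all its critical points. By (F1) and compactness, $\|\nabla f\|\ge c|f|^\beta$ on the unit ball, for some $\beta\in[1/2,1)$.

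Fix a large $t$ and put $\rho=\sup_{s\ge t}\|z(s)\|$. At all times after $t$, (10) gives $\|u\|^2\le\rho^N$. By homogeneity,

$$(E/\rho^N)^\beta\le\|u\|\rho^{-N/2}+C\|\nabla f\|\rho^{1-N}\le C\rho^{1-N}\|\nabla F\|.$$

Since $-\dot E\ge c\|\nabla F\|\|\dot\xi\|$, integration yields

$$\rho\le\int_t^\infty\|\dot\xi\|\,ds\le C\rho\,\big(E(t)/\rho^N\big)^{1-\beta}.\tag{11}$$

The left inequality holds because $z\to0$. Thus $E(t)\ge c\rho^N\ge c\|z(t)\|^N$.

By (10), $\|u\|^2=o(\|z\|^N)$. Therefore $E$, $f(z)$ and $\|z\|^N$ are comparable, and in particular $f(z)>0$. Euler's identity gives $\|\nabla f\|\ge Nf/\|z\|\ge cE^{1-1/N}$. So $\dot E\le-cE^{2-2/N}$, and $\|z(t)\|=O(t^{-\nu})$. Since $\nu(N-1)=1+\nu$, (10) and (11) give

$$u(t)=O(t^{-1-\nu}),\qquad \|\xi(t)-(a^*,0,0)\|=O(t^{-\nu}).$$

**Step 3: the magnified limit.** Put $\tau=\ln t$, $s=t^\nu\zeta$, $v=t^{-\nu}$ and $A_*=A(a^*,0,0)$. The curve $s$ is bounded. By (9) and $\nu\le1$,

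$$\frac{ds}{d\tau}=-A_*\nabla\Psi(s)+O(v),\qquad \Psi(s)=f(s)-\tfrac\nu2\,s^\top A_*^{-1}s.$$

Since $dv/d\tau=-\nu v$, for a large constant $C_0$ we get

$$\tfrac{d}{d\tau}\big(\Psi(s)+C_0v^2\big)\le-c\big(\|\nabla\Psi(s)\|^2+v^2\big).$$

Apply (F1) to the polynomial $\Psi(s)+C_0v^2$ and the bounded curve $(s,v)$. It follows that $s$ converges. $\square$

## A.5 Proof of Lemma 4

Proof: **Step 1: an expanding subspace.** Let $A_*=A(a^*,0,0)$, and let $|\cdot|$ be the norm on $z$-space defined by $A_*^{-1}$. The operator

$$\mathcal L=\nu I-A_*\nabla^2f(s^*)$$

is self-adjoint for this inner product. Let $P_+$ project onto its positive eigenspaces. For $e\in\mathcal E$,

$$\nu|e|^2=\langle e,\mathcal Le\rangle\le|\mathcal L|\,|P_+e|^2.$$

So $P_+\neq0$, and $|e|\le m|P_+e|$ on $\mathcal E$, with $m=(|\mathcal L|/\nu)^{1/2}$. Let $\mu$ be the smallest positive eigenvalue of $\mathcal L$.

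**Step 2: the difference of two solutions.** On $\mathcal T_t$ we have

$$\nabla f(z)=O(t^{-1-\nu}),\qquad t\nabla^2f(z)=\nabla^2f(s^*)+O(\varepsilon)+o(1).$$

Also $\partial_\alpha z=O(\|u\|)$, $\partial_uz=O(1)$ and $\partial_\zeta z=I+O(\|u\|)$. The Jacobian of (9) on $\mathcal T_t$ therefore has the following blocks. The constants do not depend on small $\varepsilon$, and $o(1)$ refers to $t\to\infty$.

| | $\partial_\alpha$ | $\partial_u$ | $\partial_\zeta$ |
|---|---|---|---|
| $\dot\alpha$ | $O(t^{-1-\nu})$ | $O(t^{-1})$ | $O(t^{-1})$ |
| $\dot u$ | $O(t^{-1-\nu/2})$ | $-\Gamma_{uu}(a^*,0,0)+O(\varepsilon)+o(1)$ | $O(t^{-1})$ |
| $\dot\zeta$ | $O(t^{-1-\nu})$ | $O(t^{-1})$ | $-t^{-1}\big(A_*\nabla^2f(s^*)+O(\varepsilon)+o(1)\big)$ |

Take two solutions that stay in the tube, and set

$$\Delta=t^\nu(\zeta_1-\zeta_2),\qquad \eta=t^\nu(u_1-u_2),\qquad \gamma=\alpha_1-\alpha_2.$$

The tube is convex, so we may average the Jacobian along the segment between the two solutions. Let primes denote $d/d\tau$ with $\tau=\ln t$. For some $\lambda>0$, small $\varepsilon$ and large $t$,

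$$\begin{aligned}
|\Delta'-\mathcal L\Delta|&\le C\big(\varepsilon|\Delta|+\|\eta\|+\|\gamma\|\big),\\
\|\eta\|'&\le-\lambda t\|\eta\|+C|\Delta|+Ct^{\nu/2}\|\gamma\|,\\
\|\gamma'\|&\le Ct^{-\nu}\big(|\Delta|+\|\eta\|+\|\gamma\|\big).
\end{aligned}$$

**Step 3: an invariant cone.** Write $p=|P_+\Delta|$ and $n=|(I-P_+)\Delta|$. Consider the open cone

$$n<2mp,\qquad \|\eta\|<\kappa_0p,\qquad \|\gamma\|<\kappa_0p.\tag{12}$$

Choose $\varepsilon$ and $\kappa_0$ small, and then $T$ large. On the closure of the cone, for $p>0$ and $t\ge T$,

$$p'\ge\big(\mu-C(\varepsilon+\kappa_0)\big)p\ge\mu p/2.$$

No face of the cone can be reached from inside:

- On $n=2mp$, we have $n'\le C(\varepsilon+\kappa_0)p<2mp'$.
- On $\|\eta\|=\kappa_0p$, we have $\|\eta\|'\le(-\lambda\kappa_0t+C+Ct^{\nu/2})p<0$.
- On $\|\gamma\|=\kappa_0p$, we have $\|\gamma\|'\le Ct^{-\nu}p<\kappa_0p'$.

So a difference that lies in (12) at time $t_0\ge T$ stays there, and $p\to\infty$. But $\|\Delta\|\le2\varepsilon$ in the tube. Hence no two points of $\mathcal S(t_0)$ have their rescaled difference in (12).

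Finally take $\kappa$ small enough. By Step 1, a tangent satisfying (5) then lies in (12) after rescaling. So do all short chords of the curve from that point. The intersection is therefore isolated. $\square$

# B Missing Proofs in Section 4

## B.1 Proof of Lemma 5

Proof: Locally on $\mathcal M_k$, choose a smooth orthonormal basis matrix $O_0$ of the row space of $W$. Put $S=(O_0^\top W^\top WO_0)^{1/(2N)}$ and $O_N=WO_0S^{-N}$.

A balanced factorization of $W$ has $W_1^\top W_1=O_0S^2O_0^\top$. Successive polar decompositions show that these factorizations are exactly

$$W_j=O_jSO_{j-1}^\top,$$

where $O_1,\dots,O_{N-1}$ are arbitrary matrices with $k$ orthonormal columns. The $O_j$ are recovered smoothly from $\mathbf w$. This proves the first two claims.

Let $G=\nabla\ell(W)$. We have $\frac{d}{dt}W_1^\top W_1=-(G^\top W+W^\top G)$. A unit eigenvector $v$ of $W_1^\top W_1$ with eigenvalue $\lambda$ has $\|Wv\|=\lambda^{N/2}$. Each ordered eigenvalue is locally Lipschitz in $t$, and hence satisfies $|\dot\lambda|\le2\|G\|\lambda^{N/2}$ almost everywhere.

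Zero eigenvalues therefore stay zero, and positive ones stay positive. If $G$ is bounded, $\lambda^{-(N-2)/2}$ grows at most linearly. This is the last claim. $\square$

## B.2 Proof of Corollary 1

Proof: The trajectory is bounded. Part (i) follows from Theorem 2 and Proposition 1(i).

In the square case, the limit is almost surely $W_{\rm opt}$ or a best approximation $W^\circ$ of rank $d-1$. By Lemma 5 the sign of $\det W(t)$ is constant, so the limit $W_{\rm opt}$ requires equal signs. We show that the limit $W^\circ$ requires opposite signs.

The normal space at $W^\circ$ is a line, so $\nabla\ell(W^\circ)=\omega\nabla\!\det(W^\circ)$ with $\omega\ne0$. The Schur complement $Y$ is a scalar, and $\det W=\pm Y\det X_1$ with a fixed sign. Hence $f=\tilde GY$ has the sign of $\omega\det W$ near $W^\circ$.

Lemma 5 excludes exponential decay of $z$. By Lemma 3, $\omega\det W(t)>0$ for large $t$.

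On the other hand, $W_{\rm opt}-W^\circ$ has rank one, so the determinant is affine on the segment between these matrices. By convexity of $\ell$,

$$\omega\det W_{\rm opt}=\langle\nabla\ell(W^\circ),W_{\rm opt}-W^\circ\rangle<0.\qquad\square$$

# C Missing Proofs in Section 5

Write $\ell(W)=\Phi(W)-\langle M,W\rangle$, where $\Phi$ is the log-sum-exp term in (7) and $M=\mathbb E[c_y\mathbf x^\top]$. The loss is convex and nonnegative. It is smooth because all moments are finite. Put

$$h(W)=\mathbb E\max_ic_i^\top W\mathbf x,\qquad \rho=\|W\|,\qquad \vartheta=\big\|W/\rho-V/\|V\|\big\|.$$

By rotation invariance and homogeneity, $h$ is a constant multiple of its Gaussian version. So $h$ is smooth on $\mathcal M_K$, and $M=\nabla h(V)$.

## C.1 Geometry of the loss

**Lemma 6** *Under Assumption 2, $\ell(W)\ge c\rho\vartheta^2$ and $\langle\nabla\ell(W),V\rangle<0$ for all $W$. Assumption 1 holds for almost every $V$.*

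Proof: **Step 1: the Hessian of $h$.** Let $a_{ij}=V^\top(c_i-c_j)$. Let $F_{ij}\subset a_{ij}^\perp$ be the wall between the teacher's classes $i$ and $j$. It has dimension $d-1$, because $V$ is onto and the $c_i$ are affinely independent.

Under a perturbation $D$ of $V$, this wall moves with normal speed $(c_i-c_j)^\top D\mathbf x/\|a_{ij}\|$. Differentiating $\nabla h(V)=\mathbb E[c_y\mathbf x^\top]$ gives

$$\nabla^2h(V)[D,D]=c\sum_{i<j}\frac1{\|a_{ij}\|}\int_{F_{ij}}\big((c_i-c_j)^\top D\mathbf x\big)^2e^{-\|\mathbf x\|^2/2}\,dS.$$

This vanishes exactly when $D^\top(c_i-c_j)=\lambda_{ij}a_{ij}$ for all pairs. For three distinct classes, the only linear relation among $a_{ij},a_{jl},a_{li}$ is that their sum is zero. So all the $\lambda_{ij}$ coincide. Thus $\nabla^2h(V)\succeq0$ has kernel $\mathbb RV$.

**Step 2: the two inequalities.** We have

$$\ell(W)\ge h(W)-\langle M,W\rangle=\mathbb E\max_i(c_i-c_y)^\top W\mathbf x\ge0.$$

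If the middle quantity vanishes, the logits $i$ and $j$ of $W$ agree on $F_{ij}$ for all pairs. As in Step 1, this gives $W=\lambda V$, and necessarily $\lambda\ge0$. Homogeneity, compactness of the sphere and Step 1 now give $\ell\ge c\rho\vartheta^2$.

Let $p_i$ be the softmax probabilities. They are all positive, so

$$\langle\nabla\ell(W),V\rangle=\mathbb E\Big[\sum_ip_ic_i^\top V\mathbf x-\max_ic_i^\top V\mathbf x\Big]<0.$$

**Step 3: Assumption 1(ii).** Each $g\in\{\Phi,h\}$ is a function of $WW^\top$. So on $\mathcal M_K$ we have $\nabla g(W)=\Lambda_g(W)W$ with $\Lambda_g$ symmetric.

Take a unit vector $n\in\ker W$, which exists since $K<d$. The Gram matrix of $W+sbn^\top$ is $WW^\top+s^2bb^\top$. Hence

$$b^\top\Lambda_g(W)b=\nabla^2g(W)[bn^\top,bn^\top].\tag{13}$$

By Step 1, $\Lambda_h(V)\succ0$. So $M=\Lambda_h(V)V$ has rank $K$.

Let $W$ be critical on $\mathcal M_r$, and let $\Pi$ project onto $\ker W$. Reflecting $\mathbf x$ in the row space of $W$ shows that $\nabla\Phi(W)\Pi=0$. The gradient is normal to $\mathcal M_r$, so

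$$\nabla\ell(W)=\nabla\ell(W)\Pi=-M\Pi.$$

This matrix has rank at least $K-r$, hence exactly $K-r$.

**Step 4: Assumption 1(i).** View $d(\ell|_{\mathcal M_r})(W)$ as a function of $(W,V)$. Its derivative in $V$ is

$$D\mapsto-\nabla^2h(V)[D,\cdot]\big|_{T_W\mathcal M_r}.$$

At a zero of this function, Step 2 gives $V\notin T_W\mathcal M_r$. By Step 1 the derivative is then onto. By the parametric transversality theorem, for almost every $V$ all critical points on every $\mathcal M_r$ are nondegenerate. $\square$

**Lemma 7** *Under Assumption 2, $\ell(\lambda V)\le C/\lambda$ for $\lambda>0$. If $\rho$ is large and $\vartheta$ is small, then*

$$-\langle\nabla\ell(W),W\rangle\le C/\rho,\qquad \ell(W)\ge c/\rho,\qquad \Lambda_\Phi(W)\succeq(c/\rho)I.$$

Proof: Rotation invariance and $\mathbb E\|\mathbf x\|^{-1}<\infty$ give $\Pr(|a^\top\mathbf x|\le s)\le Cs/\|a\|$. Therefore

$$\mathbb E\big[(1+|a^\top\mathbf x|)e^{-|a^\top\mathbf x|}\big]\le C/\|a\|.$$

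With $g_i=c_i^\top W\mathbf x$, the two upper bounds now follow from

$$\ell(\lambda V)\le\sum_{i\ne j}\mathbb Ee^{-\lambda|a_{ij}^\top\mathbf x|},\qquad -\langle\nabla\ell(W),W\rangle\le\sum_{i\ne j}\mathbb E\big[|g_i-g_j|e^{-|g_i-g_j|}\big].$$

For the lower bounds, note that $W/\rho$ lies in a compact subset of $\mathcal M_K$. Fix $0<r_1\le r_2$ with $\Pr(r_1\le\|\mathbf x\|\le r_2)>0$. Fix also a unit vector $n\in\ker W$ and a pair $i\ne j$.

The wall of $W$ between classes $i$ and $j$ is a $(d-1)$-dimensional cone containing $\mathbb Rn$. Take its part within angle $\pi/4$ of $n$. Consider the inputs within angle $c/\rho$ of this part whose norm lies in $[r_1,r_2]$. They have probability at least $c/\rho$.

On this event, $|n^\top\mathbf x|\ge r_1/2$, and $g_i,g_j$ are within $1$ of the largest logit. Hence $p_i,p_j\ge c$, and the loss is at least $c$ whatever the label. This gives $\ell(W)\ge c/\rho$. By (13),

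$$b^\top\Lambda_\Phi b=\mathbb E\big[(n^\top\mathbf x)^2\operatorname{Var}_{l\sim p}(c_l^\top b)\big]\ge\frac c\rho\big((c_i-c_j)^\top b\big)^2.$$

The differences $c_i-c_j$ span $\mathbb R^K$, which gives the last bound. $\square$

## C.2 Proof of Theorem 3

Proof: By Lemma 6, Theorems 1 and 2 apply for almost every $V$, with $k=K<d$. By the same lemma, $\ell$ has no critical point on the open set $\mathcal M_K$. So $\rho\to\infty$ for almost every initialization in either regime.

Since $c\rho\vartheta^2\le\ell(W(0))$, we get $\vartheta\to0$. For large $t$, Lemma 7 therefore applies, and $\sigma_K(W)\ge c\rho$. Write $G=\nabla\ell(W)$.

**Step 1: the norm.** By Lemmas 2 and 7,

$$\tfrac{d}{dt}\|\mathbf w\|^2=-2N\langle G,W\rangle\le C\|\mathbf w\|^{-N}.$$

Hence $\rho=O(t^{N/(N+2)})$.

**Step 2: the loss and the direction.** By Lemma 7, there is $\lambda=O(1/\ell(W))=O(\rho)$ with $\ell(\lambda V)\le\ell(W)/2$. Convexity gives $\ell(W)/2\le\|G\|\,\|W-\lambda V\|$, so $\|G\|\ge c\ell/\rho$. Therefore

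$$-\dot\ell\ge\|W_{N:2}^\top G\|^2\ge\frac{\|W^\top G\|^2}{\|W_1\|^2}\ge c\rho^{2-2/N}\|G\|^2\ge c\,\ell^2\rho^{-2/N}\ge c\,\ell^2t^{-2/(N+2)}.$$

Integrating gives $\ell=O(t^{-N/(N+2)})$. The inequality $\rho\ell\ge c$ supplies the matching lower bounds for $\ell$ and $\rho$. Finally, $\vartheta^2\le C\ell/\rho$ gives the bound on the direction.

**Step 3: the component on $\ker V$.** Since $MP=0$, we have $GP=\Lambda_\Phi WP$. In the balanced case,

$$W^\top W=(W_1^\top W_1)^N\succeq\sigma_K(W)^{2-2/N}\,W_1^\top W_1.$$

By Lemma 7,

$$\tfrac{d}{dt}\|W_1P\|^2=-2\langle WP,\Lambda_\Phi WP\rangle\le-c\rho^{1-2/N}\|W_1P\|^2\le-c\,t^{\frac{N-2}{N+2}}\|W_1P\|^2.$$

So $\|W_1P\|\le\exp(-ct^{2N/(N+2)})$ for large $t$. The factor $\|W_{N:2}\|$ grows only polynomially, so the same bound holds for $\|WP\|$ with a smaller $c$. $\square$
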